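\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Counting Atoms: Information-Maximizing Priors\\ beyond the Four-Thirds Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The prior that maximizes the mutual information between a bounded parameter and a noisy observation usually has finitely many atoms. For a parameter in $[-A,A]$ and Gaussian noise, their number grows like $A^{4/3}$, and this exponent has been proposed as universal for nonsingular one-dimensional models. We show that it depends on the noise. For logistic noise the optimal prior has $A^2/(4\pi^2)+O(A\log A)$ atoms. For hyperbolic secant noise, which is the Cauchy scale family, it has $(A+\log 4)^2/\pi^2+O(1)$ atoms. More generally, if the characteristic function of the noise decays regularly like $\exp(-|\xi|^\alpha)$ with $1\le\alpha\le2$, the number of support points is at least of order $A^{2\alpha/(2\alpha-1)}$. The four-thirds law also fails for a normal model with unknown variance, and after an arbitrarily small contamination of Gaussian noise.
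\end{abstract}

\section{Introduction}
Maximizing the mutual information between an input and its noisy outcome is a basic problem in learning. The maximizer is the finite-data reference prior \cite{bernardo,gao}, the prior whose Bayes mixture is minimax under logarithmic loss \cite{haussler}, and the action distribution that defines empowerment \cite{klyubin}. It is typically discrete even when the input is continuous \cite{smith}, so it acts as a rule for model selection \cite{mattingly}. The number of its atoms is the size of the selected model. Abbott and Machta \cite{am} predicted that this number grows as the $4/3$ power of the Fisher length of the parameter space. They derived the prediction for Gaussian noise and suggested that the exponent is universal for nonsingular one-dimensional models. The Gaussian case has recently been proved \cite{firdaus,fan}. This leaves open whether the law holds in the low-noise limit of other regular noise distributions. We know of no smooth non-Gaussian noise for which the order of growth had been determined.

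We answer the question in the negative. We first prove a lower bound whose exponent is governed by the decay of the characteristic function. Within the class that we consider, the exponent exceeds $4/3$ whenever the decay is of lower order than Gaussian. We then find the exact asymptotics for two standard models, logistic and hyperbolic secant noise. Both densities are analytic, symmetric and log-concave, and in both models the number of atoms is quadratic in $A$. The exact results come from identities that turn the optimality conditions at all the atoms into formulas with a single unknown scalar.

\section{Preliminaries}
\subsection{Notation}
Let $f$ be a probability density on $\R$, with differential entropy $H(f)$ and Fourier transform $\hat f(\xi)=\int e^{-i\xi z}f(z)\,dz$. We observe $Y=X+Z$, where $Z\sim f$ is independent of the parameter $X\in I=[-A,A]$. We write
\[
d=d(x)=A-|x|,\qquad f_R(z)=\inf_{|u|\le R}f(z+u),\qquad D(a\|b)=a\log\frac ab-a+b\ge0 .
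\]
Logarithms are natural. The positive constants $c,C$ may change from line to line, and depend only on $f$.

\paragraph{Information-Maximizing Priors}
Let $\mathcal C(A)$ be the maximum of the mutual information $\mathcal I(X;Y)$ over all priors on $I$. Let $\Pi$ be a maximizer, and let $K=K(A)$ be the cardinality of its support. We study $K(A)$ as $A\to\infty$ with $f$ fixed. After rescaling, this is the limit of vanishing noise on a fixed interval. The Fisher length is proportional to $A$, so the proposed law says that $K(A)$ has order $A^{4/3}$.

\section{Optimality Conditions}
The following condition is in force throughout.

\begin{assumption}\label{as:tail}
The density $f$ is positive and continuous. There is $c>0$ such that, for every $R$, the function $e^{c|z|}f(z)(1+|\log f_R(z)|)$ is bounded.
\end{assumption}

Under this assumption the mutual information is weakly continuous in the prior, so a maximizer exists. We use the standard optimality conditions \cite{smith,kemperman}: the relative entropy of $f(\cdot-x)$ with respect to $f*\Pi$ is at most $\mathcal C(A)$ for all $x\in I$, with equality for $\Pi$-almost every $x$. This relative entropy is the expected log-ratio of posterior to prior at $x$. To remove the constants, put
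\[
\mu=e^{\mathcal C(A)+H(f)}\,\Pi,\qquad F=f*\mu,\qquad \ell=\log F,\qquad g(x)=\int f(y-x)\ell(y)\,dy .
\]
The conditions become
\begin{equation}\label{eq:kkt}
g\ge0\ \text{ on } I,\qquad g=0\quad \mu\text{-almost everywhere}.
\end{equation}
Thus $g(x)$ is the amount by which $x$ is less informative than a best parameter. We measure the deviation of the output from uniformity by
\[
v=F-1,\qquad r=v-\ell=D(1\|F).
\]

\begin{proposition}\label{prop:basic}
Let $A\ge1$. Every unit interval has $\mu$-mass at most $C$. Moreover, $F\le C$ on $\R$, $F\ge c$ on $I$, $\mathcal C(A)=\log A+O(1)$, and
\begin{equation}\label{eq:outside}
\int_{\R\setminus I}f(y-x)|\ell(y)|\,dy\le Ce^{-c\,d(x)}\qquad(x\in I).
\end{equation}
\end{proposition}

It follows that $r\ge cv^2$ and $D(F\|1)\ge cv^2$ on $\R$, and that $r$, $\ell^2$ and $\ell v$ are all comparable to $v^2$ on $I$. We use these comparisons without further comment.

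\section{A General Lower Bound}
We describe the noise through its characteristic function.

\begin{assumption}\label{as:fourier}
There are $s\in(0,1]$, $\alpha\in(0,2]$ and $\beta\ge0$ such that $\hat f=e^{-\Psi}$ on the strip $|\Im\xi|\le s$, where $\Psi$ is analytic and $\Psi(0)=0$. With $\gamma=\max(\alpha-1,0)$, the following bounds hold on the strip:
\[
c|\xi|^\alpha-C\le\Re\Psi(\xi)\le C(1+|\xi|^\alpha),\qquad
|\Psi'(\xi)|\le C(2+|\xi|)^\gamma\log^\beta(2+|\xi|).
\]
\end{assumption}

\begin{theorem}\label{thm:general}
Under Assumptions \ref{as:tail} and \ref{as:fourier}, for all sufficiently large $A$,
\[
K(A)\ge cA\left(\frac{A}{\log^\beta A}\right)^{1/(\alpha+\gamma)} .
\]
In particular, $K(A)\ge cA^{2\alpha/(2\alpha-1)}$ if $1\le\alpha\le2$ and $\beta=0$.
\end{theorem}

The exponent comes from a balance of two effects. Up to frequency $k$, undoing the noise is a local operation on the length scale $b\approx\sup_{|\xi|\le k}|\Psi'(\xi)|$. Condition \eqref{eq:kkt} then forces $v$ to decay like $e^{-cd/b}$ until it reaches the level $e^{-ck^\alpha}$. An output this flat requires atoms at spacing $O(1/k)$. The best choice of $k$ has $k^\alpha\approx A/b$.

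The table lists some consequences. Its first row is known \cite{firdaus}.
\begin{center}
\begin{tabular}{llccl}
\toprule
Noise & $\hat f(\xi)$ & $\alpha$ & $\beta$ & Lower bound\\
\midrule
Gaussian & $e^{-\xi^2/2}$ & $2$ & $0$ & $A^{4/3}$\\
Normal tempered stable & $\exp(1-(1+\xi^2)^{\alpha/2})$ & $[1,2)$ & $0$ & $A^{2\alpha/(2\alpha-1)}$\\
Normal tempered stable & $\exp(1-(1+\xi^2)^{\alpha/2})$ & $(0,1)$ & $0$ & $A^{1+1/\alpha}$\\
Contaminated, $0<\tau\le1$ & $(1-\tau)e^{-\xi^2/2}+\tau\pi\xi/\sinh\pi\xi$ & $1$ & $0$ & $A^2$\\
Log-gamma, shape $a>0$ & $\Gamma(a-i\xi)/\Gamma(a)$ & $1$ & $1$ & $A^2/\log A$\\
\bottomrule
\end{tabular}
\end{center}
Assumption \ref{as:fourier} holds in each row on a thin enough strip, by Stirling's formula in the last. Shifting the contour of Fourier inversion gives $f(z)\le Ce^{-s|z|}$. In the first four rows we also have $f(z)\ge ce^{-Cz^2}$, the tempered stable laws being normal variance mixtures. This gives Assumption \ref{as:tail}. In the last row that assumption follows from $f(z)\propto\exp(az-e^z)$.

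The last row covers $n$ samples from $\mathcal N(0,\sigma^2)$ with $|\log\sigma^2|\le A$, for any fixed $n$. Indeed, the logarithm of half the sum of squares is sufficient, and equals $\log\sigma^2$ plus log-gamma noise of shape $n/2$. The third row shows that no single power of $A$ bounds the support size for all smooth noise densities.

\section{Exact Counting Laws}
We now consider two even densities for which $|f'|\le f$, so that $\ell$ is $1$-Lipschitz. In both cases $g$ is real analytic and tends to $-\infty$ at infinity. By \eqref{eq:kkt}, $\mu$ therefore consists of finitely many atoms $x_1<\dots<x_K$, with masses $w_i>0$, and $g'(x_i)=0$ whenever $|x_i|<A$. The optimal output density is unique by strict concavity of entropy. Since $\hat f$ has no real zero, $\mu$ is unique as well, and hence even.

\subsection{Logistic Noise}
Let
\[
f(z)=\frac1{4\cosh^2(z/2)},\qquad S(z)=\frac1{4\sinh^2(z/2)},\qquad M(x)=\sum_iw_iS(x-x_i).
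\]
Summing the optimality conditions against suitable kernels gives two pointwise identities.

\begin{proposition}\label{prop:loop}
There is a number $\kappa=\kappa(A)\in[-1,1]$ such that, for $|x|<A$,
\begin{align}
g(x)(1+M(x))+(f*r)(x)&=\frac{\cosh x-\kappa}{\cosh A-\cosh x}=:R_-(x),\label{eq:loop1}\\
D(F(x)\|1)+\int D(F(x)\|F(y))\,S(x-y)\,dy&=\frac{\cosh x+\kappa}{\cosh A+\cosh x}=:R_+(x).\label{eq:loop2}
\end{align}
At an atom, the product $gM$ is defined by continuity.
\end{proposition}

Every term on the left is nonnegative. The second identity gives $|v|\le Ce^{-d/2}$, which forces many atoms. The two identities together also prevent $g$ from being much smaller than $e^{-d}$ on average, which limits the number of its zeros.

\begin{theorem}\label{thm:logistic}
For logistic noise, as $A\to\infty$,
\[
K(A)=\frac{A^2}{4\pi^2}+O(A\log A).
\]
\end{theorem}

\subsection{Hyperbolic Secant Noise}
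Let $f(z)=1/(\pi\cosh z)$, the density of the logarithm of the absolute value of a standard Cauchy variable. The model is equivalent to one centered Cauchy observation with unknown scale in $[e^{-A},e^A]$. Here $e^g$ is a rational function of $e^x$, and we obtain the count up to a bounded error.

\begin{theorem}\label{thm:sech}
For hyperbolic secant noise, as $A\to\infty$,
\[
K(A)=\frac{(A+\log4)^2}{\pi^2}+O(1).
\]
\end{theorem}

\subsection{Information and Location of the Atoms}
Abbott and Machta state their law in the form $\mathcal C(A)/\log K(A)\to3/4$. In our two models the limit is different.

\begin{corollary}\label{cor:profile}
For logistic and for hyperbolic secant noise, $\mathcal C(A)/\log K(A)\to1/2$. The uniform distribution on the points $x_1/A,\dots,x_K/A$ converges weakly to the density $1-|u|$ on $[-1,1]$.
\end{corollary}

\section{Related Work}
\paragraph{Support Size}
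Smith \cite{smith} proved that the support is finite for Gaussian noise. Dytso, Yagli, Poor and Shamai \cite{dytso} bounded its size between orders $A$ and $A^2$ by counting zeros, and Wang, Barletta and Dytso \cite{wbd} raised the lower bound to $A\sqrt{\log A}$. Firdaus, Barletta and Dytso \cite{firdaus} reached $A^{4/3}$. Fan, Zou, Gao and Wang \cite{fan} obtained the exact asymptotic count and the limiting density of the atoms, using a localized form of the optimality conditions; see also \cite{heat}. The universality studied in \cite{sibson} varies the information measure and keeps the noise Gaussian. Our results vary the noise. The log-gamma model of shape one is the noncoherent Rayleigh fading channel, whose optimal input is studied in \cite{favano}.

\paragraph{Techniques}
The plan of first showing that the output is nearly uniform, and then that a sparse mixture cannot be so uniform, is that of \cite{wbd}. Proposition \ref{prop:basic} extends their bound on the Gaussian output density. Our decay estimate is a nonlocal version of the Caccioppoli inequality with hole filling \cite{widman}. Proposition \ref{prop:loop} is modeled on the loop equations of random matrix theory \cite{johansson}. In Theorem \ref{thm:sech} we use the classical representation of an equioscillating function as the cosine of a phase \cite{ey}. A density of nodes that is linear on a logarithmic scale also occurs for the poles of best rational approximations \cite{tnw}.

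\section{Conclusion}
The size of an information-maximizing prior is not determined by the Fisher length of the model, even in order of magnitude. Three analytic, symmetric, log-concave noises already give two different exponents: $4/3$ for the Gaussian, and $2$ for the logistic and the hyperbolic secant.

Our results concern a fixed noise distribution. They do not address the limit of many repeated observations on a fixed interval, where the experiment becomes locally Gaussian. We also prove matching upper bounds only for the two models of Section 5. We conjecture that the exponent $2\alpha/(2\alpha-1)$ is exact for normal tempered stable noise with $1\le\alpha<2$.

\newpage
\appendix

\section{Proof of Proposition \ref{prop:basic}}
\begin{proof}
Let $m$ be the supremum of the $\mu$-masses of unit intervals. Choose a unit interval of mass at least $m/2$, and a point $x$ in it with $g(x)=0$. Since $F(y)\ge(m/2)f_1(y-x)$,
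\[
0=g(x)\ge\log(m/2)+\int f\log f_1 .
\]
Hence $m\le C$. The exponential decay of $f$ then gives $F\le C$.

For $x\in I$, Jensen's inequality gives
\[
1\le e^{g(x)}\le\int f(y-x)F(y)\,dy\le C\int e^{-c|x-z|}\,\mu(dz).
\]
Because $m\le C$, there is a constant $R$ such that the region $|z-x|>R$ contributes at most $1/2$ to the right side. Therefore $\mu([x-R,x+R])\ge c$, and
\[
F(y)\ge c f_R(y-x)\qquad(x\in I,\ y\in\R).
\]
Taking $y=x$ gives $F\ge c$ on $I$. We also get $|\ell(y)|\le C+|\log f_R(y-x)|$, which proves \eqref{eq:outside} by Assumption \ref{as:tail}. Finally, the two bounds on local masses show that $\mu(I)=e^{\mathcal C(A)+H(f)}$ is comparable to $A$.
\end{proof}

\section{Proof of Theorem \ref{thm:general}}
Let $\nu$ be $\mu$ minus Lebesgue measure. Then $v=f*\nu$, and $|\nu|$ has bounded mass on unit intervals. Put
\[
k=(A/\log^\beta A)^{1/(\alpha+\gamma)},\qquad b=C_0k^\gamma\log^\beta k,
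\]
where $C_0$ is a sufficiently large constant. For large $A$ we have $b>1/s$ and $b=o(k^\alpha)$, and $A/b$ is comparable to $k^\alpha$. Call a quantity \emph{negligible} if it is $O(e^{-ck^\alpha})$ for some $c>0$. A power of $A$ times a negligible quantity is negligible, and so is $e^{-cA}$.

\begin{lemma}\label{lem:surrogate}
There is a function $\tilde f$ with $|\tilde f(x)-f(x)|\le Ce^{-ck^\alpha-s|x|}$ whose Fourier transform is $e^{-\tilde\Psi}$, where $\tilde\Psi$ is analytic and $|\tilde\Psi'|\le b$ on $|\Im\xi|\le s$.
\end{lemma}
\begin{proof}
Let $\omega(\xi)=(2\pi)^{-1/2}\int_{-k}^ke^{-(\xi-\eta)^2/2}d\eta$. On the strip,
\[
\bigl|\omega(\xi)-\mathbf 1\{|\Re\xi|\le k\}\bigr|\le Ce^{-(|\Re\xi|-k)^2/2}.
\]
Define $\tilde\Psi(0)=0$ and $\tilde\Psi'=\omega\Psi'+(1-\omega)\tanh\xi$. Then $|\tilde\Psi'|\le b$ if $C_0$ is large. For $|\Re\xi|\le k/2$ we have $|\tilde\Psi-\Psi|\le Ckb\,e^{-k^2/8}$. Replacing $\omega$ by the indicator changes $\tilde\Psi$ by $O(b)$, so for $|\Re\xi|\ge k/2$,
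\[
\Re\tilde\Psi(\xi)\ge ck^\alpha+(|\Re\xi|-k)_+-Cb .
\]
As $\alpha\le2$, the integral of $|e^{-\tilde\Psi}-e^{-\Psi}|$ along any horizontal line of the strip is negligible. Fourier inversion along $\Im\xi=\pm s$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:comm}
Let $\chi(x)=N((x-t)/b)$, where $N$ is the standard normal distribution function and $t\in\R$. Let $u=\tilde f*\nu$. For every bounded function $a$ of compact support,
\[
\left|\int a\,\bigl[\tilde f*(\chi\nu)-\chi u\bigr]dx\right|\le C\int e^{-2|x-t|/b}\bigl(|a|^2+|u|^2\bigr)dx .
\]
\end{lemma}
\begin{proof}
By translation we may take $t=0$. By dominated convergence it suffices to prove the bound with $\nu$ replaced by its restriction to a compact interval. Away from zero, the Fourier transform of $\chi$ is $e^{-b^2\eta^2/2}/(i\eta)$, and its singular part at zero cancels in the difference. The integral on the left therefore equals
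\[
B(a,u)=\frac1{4\pi^2}\iint\hat a(-\zeta)\,L(\zeta,\xi)\,\hat u(\xi)\,d\xi\,d\zeta,\qquad
L(\zeta,\xi)=\frac{e^{\tilde\Psi(\xi)-\tilde\Psi(\zeta)}-1}{i(\zeta-\xi)}\,e^{-b^2(\zeta-\xi)^2/2}.
\]
The kernel $L$ is analytic for $|\Im\zeta|,|\Im\xi|\le1/b$. There the bound $|\tilde\Psi'|\le b$ gives
\[
|L(\zeta,\xi)|\le b\,e^{b|\zeta-\xi|}\bigl|e^{-b^2(\zeta-\xi)^2/2}\bigr|\le Cb\,e^{-b^2(\Re(\zeta-\xi))^2/4}.
\]
By Young's inequality, $L$ defines an operator of norm at most $C$ between the $L^2$ spaces of any two such horizontal lines.

Suppose that $a_1$ and $u_1$ are smooth, each with compact support in $(0,\infty)$ or in $(-\infty,0)$. Shift each contour by $1/b$ in the direction that multiplies the corresponding function by $e^{-|x|/b}$. Plancherel's theorem gives
\[
|B(a_1,u_1)|\le C\|e^{-|x|/b}a_1\|_2\,\|e^{-|x|/b}u_1\|_2 .
\]
By density this holds for $L^2$ functions supported on half-lines. Split $a$ and $u$ at zero and add the four bounds.
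\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
\emph{Step 1: the output is flat in the middle.}
Let $a=\ell\mathbf 1_I$ and $g_I(x)=\int f(y-x)a(y)\,dy$. Both are bounded by $C$. For $b\le t\le A/2$, put
\[
\chi_t(x)=N((x+t)/b)-N((x-t)/b)\ge0 .
\]
The integral of $\chi_t$ against $|\nu|$ over $|x|>3A/4$ is negligible. On $|x|\le3A/4$, the difference $g-g_I$ is negligible by \eqref{eq:outside}, and $g\,d\nu=-g\,dx\le0$ by \eqref{eq:kkt}. Hence
\[
\int a\,\bigl(f*(\chi_t\nu)\bigr)\,dy=\int\chi_tg_I\,d\nu\le Ce^{-ck^\alpha}.
\]
By Lemma \ref{lem:surrogate}, replacing $f$ by $\tilde f$ has a negligible effect, and $u-v$ is uniformly negligible. Apply Lemma \ref{lem:comm} to both terms of $\chi_t$. We have $a^2\le Cv^2$ and $av\ge0$ everywhere, and $\chi_tav\ge cv^2$ on $[-t,t]$. It follows that
\begin{equation}\label{eq:cacc}
\int_{-t}^tv^2\,dx\le C\int e^{-2\left||x|-t\right|/b}v^2\,dx+Ce^{-ck^\alpha}.
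\end{equation}

Let $\lambda=c_0/b$ with $0<c_0\le1$, and let $W=\int e^{-\lambda|x|}v^2dx$. Multiply \eqref{eq:cacc} by $\lambda e^{-\lambda t}$ and integrate over $[b,A/2]$. The left side becomes
\[
\int v^2\bigl(e^{-\lambda\max(|x|,b)}-e^{-\lambda A/2}\bigr)_+dx,
\]
which is at least $W/e$ minus a negligible term. The right side is at most $Cc_0W$ plus a negligible term, with $C$ independent of $c_0$. Fixing $c_0$ small shows that $W$ is negligible. Since $\lambda A\le Ck^\alpha$, there is $c_1\in(0,1)$ such that
\begin{equation}\label{eq:flat}
\int_{|x|\le c_1A}v^2\,dx\le Ce^{-ck^\alpha}.
\end{equation}

\emph{Step 2: a flat output leaves no large gap.}
Fix $\rho$ so large that $\Phi_0(x)=(\rho^2-x^2)(\sin x/x)^6$ has positive integral. Its Fourier transform is bounded and supported in $[-6,6]$. Let $n=\epsilon k$ and $\Phi(x)=\Phi_0(nx)e^{-x^2/(2\sigma^2)}$, with constants $\sigma$ and $\epsilon$ to be chosen. On the strip,
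\[
|\hat\Phi(\xi)|\le C_\sigma e^{-\sigma^2(|\Re\xi|-6n)_+^2/2},\qquad
|\hat f(-\xi)|^{-1}\le Ce^{Cn^\alpha+C(|\Re\xi|-6n)_+^2}.
\]
Fix $\sigma$ large. The inverse Fourier transform $U$ of $\hat\Phi(\xi)/\hat f(-\xi)$ then satisfies
\[
|U(y)|\le Ce^{Cn^\alpha-s|y|},\qquad \Phi(x)=\int f(y-x)U(y)\,dy .
\]
For $|x_0|\le c_1A/2$, the bound \eqref{eq:flat} gives
\[
\left|\int\Phi(x-x_0)\,\nu(dx)\right|=\left|\int U(y-x_0)v(y)\,dy\right|\le Ce^{Cn^\alpha}\bigl(e^{-ck^\alpha}+e^{-cA}\bigr).
\]
Fix $\epsilon$ so small that this is negligible.

Suppose that $\mu$ has no support point within $\rho/n$ of $x_0$. Since $\Phi\le0$ outside $[-\rho/n,\rho/n]$, we would have $\int\Phi(x-x_0)\,\nu(dx)\le-\int\Phi\,dx\le-c/n$ for large $A$. This is a contradiction. Every such $x_0$ is therefore within $\rho/n$ of the support, and $K\ge cAk$.
\end{proof}

\section{Proof of Proposition \ref{prop:loop}}
\begin{proof}
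Write $\mathsf t(u)=\frac12\tanh(u/2)$ and $\mathsf c(u)=\frac12\coth(u/2)$, so that $\mathsf t'=f$ and $\mathsf c'=-S$. We claim that
\begin{equation}\label{eq:kernel}
[f(x-y)-f(z-y)]S(x-z)-f'(z-y)\mathsf c(x-z)=-f(y-z)f(x-y)+f'(y-z)\mathsf t(x-y).
\end{equation}
For fixed real $y,z$, both sides are rational in $e^x$. The singularity of the left side at $x=z$ is removable. At $x=y+i\pi+\eta$, both sides have principal part $f(y-z)\eta^{-2}+f'(y-z)\eta^{-1}$. There are no other poles in $e^x$, and both sides tend to $\pm f'(y-z)/2$ as $x\to\pm\infty$. This proves \eqref{eq:kernel}.

Let $p=\mu(\{-A\})g'(-A)$. By symmetry, $\mu(\{A\})g'(A)=-p$. Recall that $g$ vanishes at every atom, and $g'$ at every interior atom. Multiply \eqref{eq:kernel} by $\ell(y)$ and integrate against $dy\,\mu(dz)$. For $x$ not an atom, this gives
\[
g(x)M(x)-p\,[\mathsf c(x+A)-\mathsf c(x-A)]=-\bigl(f*(F\ell)\bigr)(x)+\int F'(y)\ell(y)\,\mathsf t(x-y)\,dy .
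\]
Since $F'\ell=(F\ell-F)'$, integration by parts reduces the right side to $-f*F=-(1+g+f*r)$. The bracket equals $\sinh A/(\cosh A-\cosh x)$. This is \eqref{eq:loop1}, with $\kappa=\cosh A-p\sinh A$.

Next exchange $y$ and $z$ in \eqref{eq:kernel}, multiply by $\ell(y)-\ell(x)$, and integrate in the same way:
\begin{equation}\label{eq:second}
\int(\ell(y)-\ell(x))\bigl[(F(x)-F(y))S(x-y)-F'(y)\mathsf c(x-y)\bigr]dy=F(x)\ell(x)+\frac{p\sinh A}{\cosh A+\cosh x}.
\end{equation}
We have $(\ell(y)-\ell(x))F'(y)=\partial_yD(F(y)\|F(x))$. This divergence vanishes to second order at $y=x$ and tends to $F(x)$ as $y\to\pm\infty$. Integration by parts gives
\[
-\int(\ell(y)-\ell(x))F'(y)\mathsf c(x-y)\,dy=F(x)+\int D(F(y)\|F(x))S(x-y)\,dy .
\]
Also,
\[
(\ell(y)-\ell(x))(F(x)-F(y))=-D(F(y)\|F(x))-D(F(x)\|F(y)).
\]
The left side of \eqref{eq:second} is therefore $F(x)-\int D(F(x)\|F(y))S(x-y)\,dy$. Rearranging gives \eqref{eq:loop2}. The left sides of \eqref{eq:loop1} and \eqref{eq:loop2} are nonnegative at $x=0$, so $|\kappa|\le1$.
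\end{proof}

\section{Proof of Theorem \ref{thm:logistic}}
We take $A$ large. For $q\in[\frac14,\frac12]$, let
\[
\Lambda_q(u)=-\log|\tanh qu|=2\sum_{j\text{ odd}}\frac{e^{-2jq|u|}}{j}.
\]
The series shows that
\begin{equation}\label{eq:Lambda}
\int_\R\Lambda_q=\frac{\pi^2}{4q},\qquad
\int_A^\infty\Lambda_q(x-z)\,dx\le C\int_{A-1}^A\Lambda_q(x-z)\,dx\quad(z\le A).
\end{equation}
Indeed, both integrals in the inequality are comparable to $e^{-2q(A-z)}$. From \eqref{eq:loop2} we get
\begin{equation}\label{eq:vdecay}
v^2\le CR_+\le Ce^{-d}\quad\text{on }I .
\end{equation}
On $(-A,A)$, define the even smooth function
\[
h=g(1+M)=R_--f*r,\qquad\text{so that}\quad 0\le g\le h\le R_- .
\]
The main step is to show that $h$ is not much smaller than $e^{-d}$.

\begin{lemma}\label{lem:h}
We have $h\ge c$ for $0<d\le1$, and $\int_I(-d-\log h)_+\,dx\le CA\log A$.
\end{lemma}
\begin{proof}
\emph{Step 1: combining the identities.}
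For any probability density $\varphi$ with a finite first moment, expanding the divergence gives
\begin{equation}\label{eq:avg}
\int D(F(x)\|F(y))\varphi(x-y)\,dy=D(F(x)\|1)+(\varphi*r)(x)-v(x)(\varphi*\ell)(x).
\end{equation}
Note that $S(u)-f(u)=1/\sinh^2u$, and set
\[
J(x)=\int\frac{D(F(x)\|F(y))}{\sinh^2(x-y)}\,dy .
\]
Using \eqref{eq:avg} with $\varphi=f$ in \eqref{eq:loop2}, and then $f*r=R_--h$, we obtain
\begin{equation}\label{eq:master}
J+2D(F\|1)+(R_--R_+)=h+vg\le(1+|v|)h,
\end{equation}
where
\begin{equation}\label{eq:diff}
R_--R_+=\frac{2(\cosh^2x-\kappa\cosh A)}{\cosh^2A-\cosh^2x}.
\end{equation}
This proves $h\ge c$ for $0<d\le1$.

In Steps 1 to 4 we now take $0\le x\le A-1$, so that $d=A-x\ge1$. Up to errors $O(e^{-A})$, we have $R_-=1/(e^d-1)$ and $R_+=1/(e^d+1)$, and the same is true after one differentiation. Thus
\begin{equation}\label{eq:J}
J+cv^2+\frac2{e^{2d}-1}\le(1+|v|)h+Ce^{-A}.
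\end{equation}
Differentiating $h=R_--f*r$ gives
\begin{equation}\label{eq:ode}
h'-h=\frac1{(e^d-1)^2}+\psi*r+O(e^{-A}),\qquad \psi(u)=(f-f')(u)=\frac{2e^{2u}}{(1+e^u)^3}.
\end{equation}
Here $0\le\psi(u)\le2\min(e^{2u},e^{-u})$. The region $y<0$ contributes at most $8(f*r)(0)\le8R_-(0)\le Ce^{-A}$ to $(\psi*r)(x)$. With $V(x)=\max_{[0,x]}v^2$, it follows that
\begin{equation}\label{eq:ode1}
h'-h\le\frac1{(e^d-1)^2}+2\int_x^\infty e^{-2(y-x)}r(y)\,dy+CV+Ce^{-A}.
\end{equation}
The identity $D(F(x)\|F(y))=F(x)r(y)+D(F(x)\|1)-v(x)v(y)$, together with $v^2\le Cr$ and $F(x)\ge c$, gives
\[
0.99\,F(x)r(y)\le D(F(x)\|F(y))+Cv(x)^2 .
\]
Since $2e^{-2|u|}\le1/(2\sinh^2u)$, we also have
\begin{equation}\label{eq:ode2}
h'-h\le\frac1{(e^d-1)^2}+\frac{J}{1.98\,F}+CV+Ce^{-A}.
\end{equation}

\emph{Step 2: $h$ varies at a bounded rate.}
Let $h_1=h+e^{-A}$. By \eqref{eq:ode}, $h'\ge h-Ce^{-A}$, so $e^{-x}(h-Ce^{-A})$ is nondecreasing. Hence
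\begin{equation}\label{eq:mono}
h_1(y)\le Ch_1(x)\qquad(0\le y\le x).
\end{equation}
By \eqref{eq:J} and \eqref{eq:mono}, each of $J$, $V$ and $e^{-2d}$ is at most $Ch_1$. Then \eqref{eq:ode2} gives $|h_1'|\le Ch_1$. Now use symmetry, the bound $h_1(A-1)\ge c$, and $|g(y)|\le C(1+\operatorname{dist}(y,I))$. They give
\begin{equation}\label{eq:gbound}
|g(y)|\le Ch_1(x)e^{C|x-y|}\qquad\text{for all }y\in\R .
\end{equation}

\emph{Step 3: $v^2$ is much smaller than $h_1$.}
Fix $x$, put $n=d/30$, and let $\varphi$ be the probability density proportional to $(\sin nu/(nu))^2e^{-u^2}$. Its normalizing factor is at most $Cn$, so $\varphi(u)\le C/(n\sinh^2u)$. Define
\[
\tilde\varphi(u)=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(u+it)\,dt,\qquad\text{so that}\quad|\tilde\varphi(u)|\le Cn\,e^{2\pi n}e^{-u^2}.
\]
Its Fourier transform is $\hat\varphi(\xi)\sinh(\pi\xi)/(\pi\xi)=\hat\varphi(\xi)/\hat f(\xi)$. Therefore $\varphi*\ell=\tilde\varphi*g$, and \eqref{eq:gbound} gives
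\[
|(\varphi*\ell)(x)|\le Cn\,e^{2\pi n}h_1(x).
\]
By \eqref{eq:avg}, we have $cv^2\le CJ/n+|v|\,|\varphi*\ell|$ at $x$. Since $h_1\le Ce^{-d}$ and $4\pi/30<1$,
\[
v^2\le Ch_1/d+Cd^2e^{4\pi d/30}h_1^2\le Ch_1/d .
\]
By \eqref{eq:mono}, this yields
\begin{equation}\label{eq:gain}
V\le Ch_1/d .
\end{equation}

\emph{Step 4: the sharp rate.}
When $d$ exceeds a large constant, \eqref{eq:vdecay} shows that the first two terms on the right of \eqref{eq:ode2} sum to at most $0.51\,(J+2/(e^{2d}-1))$. For such $d$, \eqref{eq:J} and \eqref{eq:gain} give
\[
h'-h\le0.6\,h+Ce^{-A}.
\]
Let $h_2=h+C_2e^{-A}$, where $C_2\ge1$ exceeds the coefficients of $e^{-A}$ here and in \eqref{eq:ode1}. Then $h_2'\le1.6\,h_2$ for large $d$. Using Step 2 for bounded $d$, we get
\[
h_2(y)\le Ce^{1.6(y-x)}h_2(x)\qquad(x\le y\le A-1).
\]
In particular $e^{-1.6d}\le Ch_2(x)$. Insert these bounds and \eqref{eq:gain} into \eqref{eq:ode1}. The region $y>A-1$ contributes $O(e^{-2d})$, because $r(y)\le C(1+|y-A|)$ there. We obtain
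\[
h_2'-h_2\le Ch_2\left(e^{-0.4d}+\int_0^{d-1}\frac{e^{-0.4t}}{d-t}\,dt+\frac1d\right)\le\frac Cd\,h_2 .
\]
Integration from $x$ to $A-1$ gives $h_2(x)\ge cd^{-C}e^{-d}$. Consequently, for a large constant $C_3$,
\begin{equation}\label{eq:hlower}
h(x)\ge A^{-C}e^{-d}\qquad(C_3\log A\le|x|<A).
\end{equation}

\emph{Step 5: the center.}
Let $|x|\le C_3\log A$. If $\kappa<0$, then \eqref{eq:master} and \eqref{eq:diff} give $h\ge ce^{-2A}$. Suppose that $\kappa\ge0$, and write $X=\cosh x$ and $X_A=\cosh A$. As $r$ is even,
\[
\frac{h}{X}=\frac{1-\kappa/X}{X_A-X}-\int_0^\infty r(y)\,\frac{1/X+\cosh y}{(X+\cosh y)^2}\,dy .
\]
The integral decreases in $X$. For $1\le X\le X_A/2$, the first term has derivative at least $(X_A-X)^{-2}$. Since $h(0)\ge0$, we get $h\ge(X-1)/X_A^2$.

In both cases $h\ge c\min(1,x^2)e^{-2A}$. The center thus contributes $O(A\log A)$ to the integral in the statement. By \eqref{eq:hlower}, so does the rest of $I$.
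\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:logistic}]
\emph{Lower bound.}
Put $t=e^x$ and $\theta_i=e^{x_i}$. Then
\[
v(x)=\sum_i\frac{w_i\theta_it}{(t+\theta_i)^2}-1=-\frac{\prod_{j=1}^{2K}(t-t_j)}{\prod_i(t+\theta_i)^2}
\]
for some nonzero complex numbers $t_j$. Replacing $t$ by $-t$ turns this expression into $-(1+M(x))$. Hence
\[
|v(x)|\ge\frac{|v(x)|}{1+M(x)}=\prod_j\left|\frac{t-t_j}{t+t_j}\right|\,\prod_i\left|\frac{t-\theta_i}{t+\theta_i}\right|^2 .
\]
Replacing $t_j$ by $|t_j|$ does not increase the right side. Thus $-\log|v|$ is at most a sum of $4K$ translates of $\Lambda_{1/2}$. Integrating over $I$ and using \eqref{eq:Lambda} and \eqref{eq:vdecay} gives
\[
2\pi^2K\ge A^2/2-CA .
\]

\emph{Upper bound.}
Let $a=\pi(1-1/A)$ and $q=\pi/(4a)$. For $|y|\le a$,
\[
|f(x+iy)|\le f(x)/\cos^2(y/2)\le A^2f(x).
\]
By \eqref{eq:vdecay} and the Lipschitz property, $|\ell|\le Ce^{-d/2}$ on all of $\R$, where $d$ is negative outside $I$. Therefore $g$ is analytic on the strip $|\Im z|\le a$, grows at most linearly there, and satisfies
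\[
|g(x+iy)|\le CA^2e^{-d(x)/2}.
\]
The product $\prod_{|x_i|<A}\tanh^2(q(z-x_i))$ has modulus one on the boundary of the strip and tends to one at both ends. Its only zeros in the strip are double zeros at the interior atoms, where $g$ vanishes to at least second order. So the quotient of $g$ by this product is analytic. The logarithm of its modulus is at most the Poisson integral of its boundary values. The Poisson kernel of the strip has a bounded first absolute moment, and $d$ is $1$-Lipschitz. With
\[
E(x)=2\sum_{|x_i|<A}\Lambda_q(x-x_i),
\]
we obtain $E+\log g\le-d/2+C\log A$ almost everywhere on $I$. Since $g=h/(1+M)$,
\begin{equation}\label{eq:E}
E\le\frac d2+C\log A+(-d-\log h)_++\log(1+M).
\end{equation}

We have $\int_\R M^{1/3}\le\sum_iw_i^{1/3}\int_\R S^{1/3}\le CK$. By Jensen's inequality, the integral of $\log(1+M)$ over any unit interval is at most $3\log(1+CK)$. Lemma \ref{lem:h} and \eqref{eq:E} now give
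\[
\int_IE\le A^2/2+CA\log(AK),\qquad\int_{A-1}^AE\le C\log(AK).
\]
By \eqref{eq:Lambda} and symmetry, $\int_{\R\setminus I}E\le C\log(AK)$. Hence
\[
2\pi^2(1-1/A)(K-2)\le\int_\R E\le A^2/2+CA\log(AK).
\]
This first implies $K=O(A^2)$, and then $K\le A^2/(4\pi^2)+O(A\log A)$.
\end{proof}

\section{Proof of Theorem \ref{thm:sech}}
\begin{proof}
\emph{Step 1: a rational function.}
Put $t=e^y$, $\theta=e^x$ and $\theta_i=e^{x_i}$. Positivity of the masses gives
\[
F(y)=\frac2\pi\sum_i\frac{w_i\theta_it}{t^2+\theta_i^2}=c_A\,t\,\frac{\prod_{j=1}^{K-1}(t^2+b_j^2)}{\prod_{i=1}^K(t^2+\theta_i^2)},\qquad\theta_j<b_j<\theta_{j+1},
\]
with $c_A>0$. For $b\ge0$, the Poisson formula in the half-plane gives
\[
\frac2\pi\int_0^\infty\frac{\theta\log(t^2+b^2)}{t^2+\theta^2}\,dt=2\log(\theta+b).
\]
With $P(\theta)=\prod_i(\theta+\theta_i)$ and $Q(\theta)=\prod_j(\theta+b_j)$, we therefore have
\[
e^{g(x)}=G(\theta):=c_A\,\theta\,Q(\theta)^2/P(\theta)^2 .
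\]
This rational function has degree $2K$ and vanishes at $0$ and $\infty$.

The numerator $P^2-c_A\theta Q^2$ of $1-G$ is monic of degree $2K$. It vanishes at every atom, and at least doubly at interior atoms. If all atoms were interior, it would equal $P(-\theta)^2$, contradicting $g\ge0$ on $I$. By symmetry, both endpoints are atoms. After removing the $2K-2$ known roots, a real monic quadratic remains. Its constant term is $1$, by evaluation at zero and $\theta_1\theta_K=1$. Write it as $\theta^2-2\kappa\theta+1$. With $B(x)=\prod_i\tanh((x-x_i)/2)$, we get
\begin{equation}\label{eq:G}
G(\theta)-1=B(x)^2\,\frac{\cosh x-\kappa}{\cosh A-\cosh x}.
\end{equation}
Replacing $\theta$ by $-\theta$ gives
\begin{equation}\label{eq:T}
T(\theta):=\frac1{1-G(-\theta)}=B(x)^2\,\frac{\cosh x+\cosh A}{\cosh x+\kappa}.
\end{equation}
For $\theta>0$ we have $G(-\theta)\le0$, so $0\le T\le1$. Together with $g\ge0$ on $I$, this shows that $|\kappa|\le1$.

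Let $E=-\log B^2$, so that $\int_\R E=\pi^2K$ by \eqref{eq:Lambda}. Differentiation in $A$ shows that
\[
\int_\R\log\frac{\cosh x+\cosh A}{\cosh x+1}\,dx=A^2 .
\]
Replacing the $1$ in the denominator by $\kappa\in[-1,1]$ changes the integral by $O(1)$. Thus \eqref{eq:T} gives
\begin{equation}\label{eq:count}
\pi^2K=A^2-\int_\R\log T(e^x)\,dx+O(1).
\end{equation}

\emph{Step 2: a regular phase.}
The function $T$ has degree $2K$. It has double zeros at the $\theta_i$. It equals $1$ at $0$ and $\infty$, and doubly at each $b_j$. By interlacing, it takes every value in $(0,1)$ at least $2K$ times on the positive axis. These preimages exhaust its degree, so $T$ omits $[0,1]$ on the open upper half-plane. There we can write
\[
T=(2+w+w^{-1})/4,
\]
where $w$ is analytic and $|w|<1$. The zeros of $w$ are the poles of $T$. By \eqref{eq:T}, there is one simple zero, at $\theta_*=-\kappa+i\sqrt{1-\kappa^2}$, if $|\kappa|<1$, and there is none otherwise. By the Schwarz lemma,
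\[
w(\theta)=e^{2i\phi_0(\theta)}\,\frac{\theta-\theta_*}{\theta-\bar\theta_*},\qquad\Im\phi_0\ge0,
\]
with $\phi_0$ analytic. The last factor is omitted if $|\kappa|=1$.

On the positive axis $|w|=1$, so $\phi_0$ continues analytically across it, with real values. Its Herglotz representation gives
\[
\frac{d}{dx}\phi_0(e^x)=\omega_0(x):=m e^x+\int_{[0,\infty)}\frac{e^x}{(e^x+\tau)^2}\,\varrho(d\tau),
\]
where $m\ge0$ and $\varrho(d\tau)\ge\pi^{-1}\Im\phi_0(-\tau+i0)\,d\tau$. Differentiating under the integral gives $|\omega_0'|+|\omega_0''|\le C\omega_0$.

For almost every $y$ with $d(y)\ge1$, the value $T(-e^y)=-1/(G(e^y)-1)$ is negative. At such a point, \eqref{eq:G} gives
\[
\sinh^2\bigl(\Im\phi_0(-e^y+i0)\bigr)=|T(-e^y)|\ge\frac{\cosh A-\cosh y}{\cosh y+1}\ge ce^{d(y)} .
\]
Hence $\Im\phi_0(-e^y+i0)\ge c\,d(y)$, and so $\omega_0\ge c(1+d)$ on $I$.

For real $x$ we can now write $w(e^x)=e^{2i\phi(x)}$ with $\phi$ real and smooth. Then
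\[
T(e^x)=\cos^2\phi(x),\qquad\phi'=\omega_0+\omega_1,\qquad\omega_1(x)=\frac{\sqrt{1-\kappa^2}}{2(\cosh x+\kappa)},
\]
where $\omega_1=0$ if $|\kappa|=1$. On $|x|\ge1$ we have $|\omega_1'|+|\omega_1''|\le C\omega_1$, uniformly in $\kappa$. Therefore
\begin{equation}\label{eq:phase}
\phi'\ge c(1+d)\ \text{ on }I,\qquad|\phi''|+|\phi'''|\le C\phi'\ \text{ on }|x|\ge1 .
\end{equation}

\emph{Step 3: averaging.}
The periodic function $p_0(\phi)=\log(4\cos^2\phi)$ has mean zero. Let $p_1$ be its periodic antiderivative of mean zero, and let $p_2$ be an antiderivative of $p_1$. Both are bounded. Put $\zeta=1/\phi'$. On any subinterval of $[1,A]$, two integrations by parts give
\[
\int p_0(\phi)\,dx=\bigl[p_1(\phi)\zeta-p_2(\phi)\zeta\zeta'\bigr]+\int p_2(\phi)(\zeta\zeta')'\,dx=O(1),
\]
because $|(\zeta\zeta')'|\le C(1+d)^{-2}$ by \eqref{eq:phase}. The same holds on $[-A,-1]$.

On $[-1,1]$ we have $|\zeta'|\le C+|\omega_1'|/(c+\omega_1)^2$. Since $\omega_1$ is unimodal, the total variation of $\zeta$ on $[-1,1]$ is $O(1)$. One integration by parts gives $\int_{-1}^1p_0(\phi)\,dx=O(1)$. Altogether,
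\begin{equation}\label{eq:logT}
\int_I\log T(e^x)\,dx=-2A\log4+O(1),\qquad\int_{A-1}^A\log T(e^x)\,dx=O(1).
\end{equation}

The second estimate and \eqref{eq:T} give $\int_{A-1}^AE=O(1)$. By \eqref{eq:Lambda} and symmetry, $\int_{\R\setminus I}E=O(1)$. Since $B^2\le T\le1$, the integral of $\log T(e^x)$ over $\R\setminus I$ is also $O(1)$. Substituting into \eqref{eq:count} gives
\[
\pi^2K=A^2+2A\log4+O(1).\qedhere
\]
\end{proof}

\section{Proof of Corollary \ref{cor:profile}}
\begin{proof}
The first claim follows from $\mathcal C(A)=\log A+O(1)$ and Theorems \ref{thm:logistic} and \ref{thm:sech}.

For the second, let $E$ be the function defined in the proof of the relevant theorem. Put $\lambda=1/2$ for logistic noise and $\lambda=1$ for hyperbolic secant noise. In both cases we showed that
\[
\int_\R E=\lambda A^2+o(A^2),\qquad\int_{\R\setminus I}E=o(A^2).
\]
We also have $\int_I(E-\lambda d)_+=o(A^2)$. For logistic noise this follows from \eqref{eq:E} and Lemma \ref{lem:h}. For hyperbolic secant noise it follows from \eqref{eq:T} and \eqref{eq:logT}. Since $\int_Id=A^2$, we conclude that $\|E-\lambda d_+\|_1=o(A^2)$.

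The probability density proportional to $E(Au)$ therefore converges in $L^1$ to $(1-|u|)_+$. This density is the uniform distribution on the points $x_i/A$, with at most two points omitted, convolved with a probability density whose first absolute moment is $O(1/A)$. The claim follows.
\end{proof}

\end{document}
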